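# How Many Irrelevant Features Must a Stochastic ℓ₁ Solver Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic methods for ℓ₁-regularized loss minimization are meant to return sparse predictors. We determine, up to constant factors, how many irrelevant features such a method must keep in high dimension, for the Lasso and for logistic regression, with no assumption on the correlations between features. Call a feature δ-irrelevant if its optimality condition holds with slack at least δ. Suppose that the minimizer has ℓ₁ norm at most B and that n examples in d dimensions are read. The optimal number of δ-irrelevant features in an ε-accurate solution is of order $(B^2/\epsilon)\min\{1,\sqrt{\log d/n}/\delta\}$ until n reaches order $B^2\log d/\delta^4$. It then drops to zero with high probability. One linear-time algorithm attains this for all δ at once, and the lower bound holds for every method.

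**Keywords:** L1 regularization, sparsity, support identification, screening, lower bounds

## 1. Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}P(w)=C(w)+\lambda\|w\|_1,\qquad C(w)=\frac1m\sum_{i=1}^m L(\langle w,x_i\rangle,y_i),\tag{1}$$

where $x_i\in[-1,1]^d$, $y_i\in\{\pm1\}$, $d\ge3$ and $0<\lambda\le1$. The loss is either $L(a,y)=\frac12(a-y)^2$ or $L(a,y)=\ln(1+e^{-ya})$. A training set is *admissible* if (1) has a minimizer $w^\star$ with $\|w^\star\|_1\le B$, where $B\ge1$ is known.

A *stochastic method* sees only $n$ examples, drawn independently and uniformly from the training set. It is *ε-accurate* if, on every admissible training set, its output satisfies $P(\hat w)-P(w^\star)\le\epsilon$ with probability at least $3/4$. Throughout, we write

$$\sigma=\sqrt{\ln d/n}.$$

Shalev-Shwartz and Tewari (2011) proved that their algorithm SMIDAS reaches accuracy $O(B\sigma)$ in time $O(dn)$, whatever the value of $m$. SMIDAS truncates its updates in order to be sparse, but its guarantee concerns only the objective. We ask what can be guaranteed about the support. *How many of the features that (1) clearly rejects must a stochastic method keep?*

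Define the *slack* of feature $j$, and the number of δ-irrelevant features in $w$, by

$$\delta_j=\lambda-|\nabla_jC(w^\star)|,\qquad I_\delta(w)=\#\{j:\ \delta_j\ge\delta,\ w_j\ne0\}.$$

The slack does not depend on the choice of minimizer, and a feature with positive slack is zero in every minimizer (Lemma 6).

The gradient at a given point can be estimated to within about σ, so one might expect $I_\delta$ to vanish once $\delta\gg\sigma$. This is false, because the slack is measured at the unknown point $w^\star$. For $\epsilon\gtrsim B\sigma$, and under the conditions of Theorem 3, we show that the best worst-case value of $\mathbb E\,I_\delta(\hat w)$ among ε-accurate methods is

$$\begin{cases}\Theta(B^2/\epsilon)&\text{if }\delta\lesssim\sigma,\\[2pt] \Theta\big((B^2/\epsilon)\cdot\sigma/\delta\big)&\text{if }\sigma\lesssim\delta\lesssim\sqrt{B\sigma},\\[2pt] O(1/d^2)&\text{if }\delta\gtrsim\sqrt{B\sigma}.\end{cases}\tag{2}$$

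The middle line joins two quantities that appear separately in Shalev-Shwartz and Tewari (2011). It is the sparsity $B^2/\epsilon$ of their Lemma 5, times the error $B\sigma$ of their Theorem 3, divided by $B\delta$.

We point out two consequences. First, take any method as accurate as SMIDAS, so that $\epsilon=\Theta(B\sigma)$. In the worst case it keeps $\Omega(B/\delta)$ features of slack at least δ. This number does not decrease as $n$ grows from $\ln d/\delta^2$ to order $B^2\ln d/\delta^4$. A constant factor later, it can be zero.

Second, we obtain the runtime needed to remove every δ-irrelevant feature, when reading an example costs $d$.

| Slack | Runtime |
|---|---|
| $\delta\ge\sqrt\epsilon$ | $O(d\ln d\cdot B^2/\epsilon^2)$, as for SMIDAS |
| $\epsilon/B\le\delta\lesssim\sqrt\epsilon$ | $\Theta(d\ln d\cdot B^2/\delta^4)$ |
| $\delta\le\epsilon/B$ | $\Theta(d\ln d\cdot B^4/(\delta^2\epsilon^2))$ |

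The last line beats $\delta^{-4}$. By the first consequence, it is available only to a method that is less accurate than its sample allows.

The lower bound assumes $d\ge B^4n^2$ and uses very large training sets, so it does not restrict methods whose cost grows with $m$. We do not treat nonsmooth losses, and we have not optimized constants.

### 1.1 Related Work

Three lines of work are close to ours.

#### 1.1.1 SUPPORT IDENTIFICATION

Projected and proximal stochastic gradient descent can fail to identify the optimal support (Poon et al., 2018; Duchi and Ruan, 2021). Proposition 1 is a quantitative form of this observation for SMIDAS.

The dual averaging method of Xiao (2010) identifies the support with probability tending to one, under nondegeneracy and local growth conditions (Lee and Wright, 2012). Sun et al. (2019) and Dai et al. (2023) bound identification times in terms of the smallest positive slack. Fourth powers of its inverse already occur in such bounds for strongly convex problems. Steinhardt et al. (2014) control the support of a streaming method in a sparse model, under conditions that limit the correlation between relevant and irrelevant features.

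These results analyze particular algorithms under structural assumptions. Our upper bound needs no such assumption. We know of no earlier lower bound for this task that applies to all stochastic methods, and of no earlier determination of how many irrelevant features remain before identification.

#### 1.1.2 SCREENING AND SPARSIFICATION

Our algorithm is assembled from known parts. It starts with exponentiated gradient (Kivinen and Warmuth, 1997). It then discards features whose estimated slack exceeds the square root of the optimization error. This is the principle of gap-safe screening (Fercoq et al., 2015), which Liang and Poon (2021) adapted to online learning. It ends with Maurey's random sparsification (Pisier, 1981), applied to loss minimization by Shalev-Shwartz et al. (2010). What is new is the count (2), and above all the proof that this combination cannot be improved.

#### 1.1.3 STATISTICAL LOWER BOUNDS

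Work on variable selection, such as Wainwright (2009) and Su et al. (2017), takes the support of a true regression vector as its target. Here there is no model, and relevance is defined by (1) itself. Our proof uses the standard second-moment method for sparse alternatives (see Baraud, 2002). The idea that many undetectable coefficients can together shift one quantity of interest appears in the lower bounds of Cai and Guo (2017) for confidence intervals.

## 2. Truncation Does Not Remove Irrelevant Features

SMIDAS maintains a dual vector θ and a weight vector $w$ with the same support, related by the $p$-norm link. On an example $(x,y)$ it computes $\tilde\theta=\theta-\eta L'(\langle w,x\rangle,y)x$, and then soft-thresholds each coordinate at level $\eta\lambda$. The case $p=2$ is the truncated gradient method of Langford et al. (2009).

Call feature $j$ *pure noise* if, in a random example, $x_j$ is a uniform sign independent of the label and of the other features. By Jensen's inequality such a feature has $w^\star_j=0$. Hence $\nabla_jC(w^\star)=0$, and its slack is λ, the largest possible.

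**Proposition 1** *Consider the logistic loss with $\lambda<1/4$, and let $\mathrm{err}=\min_w\Pr[y\langle w,x\rangle\le0]$. For every $p$ and every sequence of positive step sizes, each pure noise feature has a non-zero weight after each iteration of SMIDAS with probability at least $\mathrm{err}/2$.*

**Proof** Condition on the earlier iterations. Pair the current example with the one obtained by flipping $x_j$, which has the same distribution. Let α and α′ be the two values of $L'$. Both have the sign of $-y$. The two values of $\tilde\theta_j$ are $\theta_j-\eta\alpha x_j$ and $\theta_j+\eta\alpha'x_j$, so they differ by at least $\eta|\alpha|$.

If $y\langle w,x\rangle\le0$, then $|\alpha|\ge1/2>2\lambda$, and one of the two values lies outside $[-\eta\lambda,\eta\lambda]$. Thus err is at most twice the probability that the new $\theta_j$ is non-zero. ∎

On non-separable data, therefore, a constant fraction of the noise features is present at every iteration. Shalev-Shwartz and Tewari (2011) report far fewer non-zeros in an experiment with added random signs, which we have not rerun. One possible explanation is that the link raises $\theta_j$ to the power $p-1$, making these weights tiny but not zero.

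## 3. Screening and Rounding

Algorithm 1 reads $2n$ examples and does not need to know δ. Let $\mathcal V=\{0,\pm Be^1,\dots,\pm Be^d\}$, where $e^j$ is the $j$th unit vector.

> **Algorithm 1** Optimize, Screen, Round
>
> let $\eta=\sigma/B$, $\ \Gamma=12\sqrt{B\sigma}$, $\ K=\lceil8B^2/\epsilon\rceil$, and let $\pi_1$ be uniform on $\mathcal V$
>
> **for** $t=1,\dots,n$ **do**
> - let $w_t=\sum_v\pi_t(v)\,v$ and draw an example $(x_t,y_t)$
> - let $\alpha_t=L'(\langle w_t,x_t\rangle,y_t)$ and $c_t(v)=\alpha_t\langle x_t,v\rangle+\lambda\|v\|_1$
> - let $\pi_{t+1}(v)\propto\pi_t(v)\exp(-\eta c_t(v))$
>
> let $\bar w=\frac1n\sum_tw_t$
>
> let $\hat g$ be the average of $L'(\langle\bar w,x\rangle,y)\,x$ over $n$ new examples
>
> let $w'_j=\bar w_j$ if $|\hat g_j|\ge\lambda-2\Gamma$, and $w'_j=0$ otherwise
>
> draw $K$ independent vectors, each equal to $B\,\mathrm{sign}(w'_j)e^j$ with probability $|w'_j|/B$, and to $0$ with the remaining probability
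>
> output their average $\hat w$

### 3.1 Sparsity Guarantee

**Theorem 2** *Suppose that $2000B\sigma\le\epsilon\le1$. Then Algorithm 1 is ε-accurate and runs in time $O(dn)$. On every admissible training set:*

1. *For every $\delta>0$,*
$$\mathbb E\,I_\delta(\hat w)\le\frac{9B^2}{\epsilon}\min\Big\{1,\frac{48\sigma}{\delta}\Big\}.$$
2. *With probability at least $1-3/d^3$, we have $I_\delta(\hat w)=0$ for all $\delta>36\sqrt{B\sigma}$.*

**Proof** The runtime follows from $K\le9B^2/\epsilon\le n$. Write $\mathrm{gap}(w)=P(w)-P(w^\star)$. Lemma 7 in Appendix B shows that $\mathbb E\,\mathrm{gap}(\bar w)\le48B\sigma$, and that $\mathrm{gap}(\bar w)\le52B\sigma$ except with probability $d^{-3}$.

By Lemma 6(a), $\sum_j\delta_j|\bar w_j|\le\mathrm{gap}(\bar w)$. So each of the $K$ draws selects a feature of slack at least δ with probability at most $\mathbb E\,\mathrm{gap}(\bar w)/(B\delta)\le48\sigma/\delta$. This proves the first claim.

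The vectors averaged in $\hat g$ have entries in $[-2B,2B]$. Hoeffding's inequality and a union bound give $\|\hat g-\nabla C(\bar w)\|_\infty\le6B\sigma$ except with probability $2d^{-3}$. Assume from now on that both high-probability events hold. By Lemma 6(b),

$$\|\hat g-\nabla C(w^\star)\|_\infty\le6B\sigma+\sqrt{104B\sigma}\le\Gamma .$$

Every retained feature therefore has slack at most $3\Gamma$, which proves the second claim.

Every discarded feature has slack greater than Γ. Hence $R=\|\bar w-w'\|_1\le52B\sigma/\Gamma$. Setting coordinates to zero cannot increase the sum in Lemma 6(a), so Lemma 6(c) gives

$$\mathrm{gap}(w')\le52B\sigma+\sqrt{104B\sigma}\,R+R^2/2\le110B\sigma\le\epsilon/16 .$$

Given $w'$, we have $\mathbb E\hat w=w'$ and $\mathbb E\|\hat w\|_1=\|w'\|_1$. For each $x$, the variance of $\langle\hat w,x\rangle$ is at most $B^2/K$. Since $L''\le1$, the conditional expectation of $\mathrm{gap}(\hat w)$ is at most $\epsilon/16+B^2/(2K)\le\epsilon/8$. By Markov's inequality, the total probability that $\mathrm{gap}(\hat w)>\epsilon$ is at most $1/8+3/d^3<1/4$. ∎

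## 4. A Matching Lower Bound

**Theorem 3** *There are absolute constants $c,c_1>0$ such that the following holds for either loss. Suppose that*

$$\sigma\le\lambda\le c/B,\qquad B\sigma\le\epsilon\le c,\qquad0<\delta\le c\min\{\lambda,\sqrt{B\sigma}\},\qquad d\ge B^4n^2,\tag{3}$$

*and let $F=(B^2/\epsilon)\min\{1,\sigma/\delta\}$. For every ε-accurate method that reads $n$ examples, there is an admissible training set on which*

$$\mathbb E\,I_\delta(\hat w)\ge c_1F,$$

*and there is one on which $\Pr[I_\delta(\hat w)\ge1]\ge c_1\min\{1,F\}$.*

We always have $\lambda\|w^\star\|_1\le P(0)\le1$ and $\delta_j\le\lambda$. So the conditions $\lambda\le c/B$ and $\delta\le c\lambda$ cost only constant factors.

The construction has $k\asymp B^2/\epsilon$ independent *signals*, most of which an accurate predictor must use. The features that carry them are divided into $q\asymp1+\delta/\sigma$ *groups*. Each group is also weakly correlated with a large pool of *auxiliary* features. In one pool we make a few features slightly more useful, by too little to be detected. They enter $w^\star$, and together they push the whole group to slack δ. A method cannot tell which group is affected, so a fraction of order $1/q$ of its signal-carrying features falls in that group.

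**Proof** The notation $O(\cdot)$ hides absolute constants that do not depend on $c$, and we take $c$ sufficiently small.

*The training sets.* Fix a rational $\gamma\in[\sigma/4,\sigma/2]$. Let $k$ be the largest power of two not exceeding $B^2/(2^{27}\epsilon)$. Let $q$ be the smallest power of two that is at least $\max\{4,2^{13}\delta/\gamma\}$. Then $k/q=\Theta(F)$. Put

$$b=\min\{k,q/2\},\quad r=k/b,\quad J=q/b,\quad s=\lceil2B/\gamma\rceil,\quad N=\lceil100\,s\,q\,d^{1/4}\rceil .$$

Both $b$ and $J$ are at least 2. Divide the $k$ signals and the $q$ groups into $b$ *blocks*, each with $r$ signals and $J$ groups.

An example is generated from independent signs: $u_g$ for each signal $g$, $z_l$ for each group $l$, and $\xi_{l,i,h}$ for $(l,i,h)\in[q]\times[s]\times[N]$. Its features are

$$\begin{aligned}x_{g,l}&=\mu+\tfrac12u_g+\tau z_l&&\text{for $g$ and $l$ in the same block (core features)},\\ x_{l,i,h}&=\nu+\tfrac12\xi_{l,i,h}+az_l&&\text{(auxiliary features)},\end{aligned}$$

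and its label is $y=1$. Multiplying $(x,y)$ by a further independent uniform sign would balance the labels without affecting the argument.

Under the reference distribution $\mathcal D_0$, all signs are unbiased. For a group $l$ and $S=(h_1,\dots,h_s)\in[N]^s$, the distribution $\mathcal D_{l,S}$ differs only in that the $s$ *planted* signs $\xi_{l,i,h_i}$ have mean γ. Its probabilities are rational, so it is the uniform distribution on a finite training set with repetitions.

To count the features, let $Q=B/\sigma$. By (3), $1/c\le Q\le d^{1/4}$. Also $k\le Q$, $s=O(Q)$ and $q=O(1+c\sqrt Q)=O(\sqrt{cQ})$. The number of features is therefore $kJ+qsN=O(cQ^3d^{1/4})\le d$. We pad with zero features.

Say that $w$ *uses* signal $g$ if $w_{g,l}\ne0$ for some $l$. Lemma 5 in Appendix A provides numbers $\mu,\nu,\tau,a$, the same for all $(l,S)$, such that all features lie in $[-1,1]$ and, under $\mathcal D_{l,S}$:

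- (i) the training set is admissible;
- (ii) every core feature of group $l$ has slack at least δ;
- (iii) every $w$ with $P(w)-P(w^\star)\le\epsilon$ uses more than $k/2$ signals.

*The affected group cannot be detected.* We may let the method see all the underlying signs. Let $\mathbb P_0$ be the law of the sample and of the method's randomness under $\mathcal D_0$. Let $\mathbb P_l$ be the law under $\mathcal D_{l,S}$, averaged over a uniform $S$. The likelihood ratio is

$$\Lambda_l=\frac{d\mathbb P_l}{d\mathbb P_0}=\prod_{i=1}^s\frac1N\sum_{h=1}^N\prod_{t=1}^n\big(1+\gamma\xi^{(t)}_{l,i,h}\big).$$

Under $\mathbb P_0$ the innermost products are independent, with mean 1 and second moment $(1+\gamma^2)^n\le d^{1/4}$. Therefore

$$\mathrm{Var}_0(\Lambda_l)\le(1+d^{1/4}/N)^s-1\le e^{1/(100q)}-1\le\frac1{64q}.$$

Let $G$ be the event that $\Lambda_l\ge1/2$ for all $l$. Chebyshev's inequality and a union bound give $\mathbb P_0(G)\ge15/16$.

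Let $E$ be the event that $\hat w$ uses more than $k/2$ signals. By (i), (iii) and accuracy, $\mathbb P_1(E)\ge3/4$. Since $q\ge4$,

$$|\mathbb P_1(E)-\mathbb P_0(E)|\le\sqrt{\mathrm{Var}_0(\Lambda_1)}\le1/16.$$

Hence $\mathbb P_0(E\cap G)\ge1/2$.

*Counting.* Let $n_l$ be the number of core features of group $l$ in the support of $\hat w$. On $E$ we have $\sum_ln_l\ge k/2$, so

$$\frac1q\sum_l\mathbb E_l[n_l]=\frac1q\,\mathbb E_0\Big[\sum_l\Lambda_ln_l\Big]\ge\frac{k}{8q}.$$

On $E$ the used signals also meet at least $b/2$ blocks, so at least $b/2$ groups have $n_l\ge1$. The same calculation gives

$$\frac1q\sum_l\mathbb P_l[n_l\ge1]\ge\frac b{8q}=\frac18\min\Big\{\frac kq,\frac12\Big\}.$$

By (ii), $I_\delta(\hat w)\ge n_l$ under $\mathcal D_{l,S}$. Each left-hand side is an average over $(l,S)$, so each bound holds for some pair. ∎

### 4.1 The Cost of Exact Sparsity

We can now justify the table in Section 1. Its first line is Theorem 2 with $B\sigma\le\epsilon/2000$, since then $36\sqrt{B\sigma}<\sqrt\epsilon$. The other two lines are given by the following corollary.

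**Corollary 4** *Let $\delta\le\sqrt\epsilon\le1$, and put $\epsilon_\star=\delta\max\{\delta,\epsilon/B\}$ and $n_\star=B^2\ln d/\epsilon_\star^2$.*

1. *For $\alpha\in[3/d^3,1]$, Algorithm 1 with $n=O(n_\star/\alpha^2)$ is ε-accurate and has $I_\delta(\hat w)=0$ with probability at least $1-\alpha$.*
2. *Suppose that $\lambda\le c/B$, $\epsilon\le c$, $\delta\le\frac{c^2}2\min\{\lambda,\sqrt\epsilon\}$ and $d\ge B^4n_\star^2$. Then every ε-accurate method that reads at most $c^4n_\star$ examples has $\Pr[I_\delta(\hat w)\ge1]\ge c_1$ on some admissible training set.*

**Proof** For the first part, take the smallest $n$ with $B\sigma\le\alpha\epsilon_\star/2000$. Theorem 2 applies because $\epsilon_\star\le\epsilon$. If $\delta\ge\epsilon/B$, then $\delta>36\sqrt{B\sigma}$ and we use its second claim. Otherwise its first claim gives $\mathbb E\,I_\delta\le432B^2\sigma/(\epsilon\delta)\le\alpha$.

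For the second part we may take $n=\lfloor c^4n_\star\rfloor$, so that $\epsilon_\star/c^2\le B\sigma\le2\epsilon_\star/c^2$. The upper estimate gives $B\sigma\le\epsilon$ and $\sigma\le2\delta/c^2\le\lambda$. The lower estimate gives $\delta\le c\sqrt{B\sigma}$ and $F\ge1$. Now apply Theorem 3. ∎

## Appendix A.

**Lemma 5** *Under (3), with $c$ small enough, there are numbers $\mu,\nu,\tau,a$, independent of $(l,S)$, such that all features in the proof of Theorem 3 lie in $[-1,1]$ and properties (i)–(iii) hold.*

**Proof** We write down a candidate minimizer and then choose the offsets μ and ν so that it satisfies the optimality conditions. Set

$$a=\sqrt{\frac{\gamma}{8B}},\qquad\zeta=\frac{aB}2,\qquad\tau=\frac{16\delta}{\zeta},\qquad\omega=\frac B{16k},\qquad v=\frac B{2s}.$$

Then $\zeta^2=\gamma B/32$, and the choices of $s$, $q$ and $k$ give

$$a\zeta=\frac\gamma{16},\qquad v\le\frac\gamma4,\qquad\frac{\tau B}q\le\frac\zeta{16},\qquad B\omega=O(\epsilon).\tag{4}$$

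The unknowns $(\mu,\nu,\omega')$ will range over the box

$$\mathcal B=[0,5\lambda+\omega]\times[0,4\lambda]\times[\omega/16,8\omega].$$

By (3), each of $\mu,\nu,\tau,a$ is $O(\sqrt c)$ on this box. So all features lie in $[-1,1]$.

*The candidate.* Fix $(l,S)$ and call the block containing $l$ *affected*. Define $w^\star$ as follows.

- Each core feature outside the affected block has weight $\omega/J$.
- Each core feature in the affected block, other than those of group $l$, has weight $\omega'/(J-1)$.
- Each planted feature has weight $v$.
- All other weights are zero.

The core weights sum to some $W\le8k\omega=B/2$, so $\|w^\star\|_1\le B$. The prediction is

$$Z=\langle w^\star,x\rangle=\mu W+\frac{\nu B}2+\sum_g\frac{\omega_g}2u_g+\sum_{l'\ne l}\tau M_{l'}z_{l'}+\zeta z_l+\frac v2\sum_{i=1}^s\xi_{l,i,h_i}.$$

Here $(\omega_g,M_{l'})$ equals $(\omega,r\omega/J)$ outside the affected block and $(\omega',r\omega'/(J-1))$ inside it. In both cases $M_{l'}\le16\omega r/J=B/q$, so (4) gives

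$$\tau M_{l'}\le\zeta/16.\tag{5}$$

Everywhere on $\mathcal B$ we have $0\le\mathbb EZ=O(\lambda B+\epsilon)$ and

$$\mathrm{Var}\,Z\le16k\omega^2+\frac{\tau^2B^2}q+\zeta^2+\frac{sv^2}4\le B\omega+\delta B+\gamma B .$$

Both are $O(c)$, so we may assume $\mathbb EZ^2\le1/16$.

*The effect of one sign.* Let $\psi(t)=-L'(t,1)$, so that $-\nabla_jC(w^\star)=\mathbb E[\psi(Z)x_j]$. The function ψ is 1-Lipschitz and $\psi(0)\in\{\frac12,1\}$. Hence

$$\rho:=\mathbb E\psi(Z)\in[1/4,5/4].$$

Write $Z=Z_0+t\xi$, where ξ is any one of the underlying signs and $t\ge0$ is its coefficient. Conditioning on ξ gives

$$\mathrm{Cov}(\psi(Z),\xi)=-t\,\kappa\,\mathrm{Var}\,\xi,\qquad\kappa=\frac12\int_{-1}^1\mathbb E\,L''(Z_0+tu,1)\,du\in[0,1].\tag{6}$$

If ξ is unbiased, then $\mathbb EZ_0^2+t^2\le1/16$. So $t\le1/4$, and $|Z_0|\le1/2$ with probability at least $3/4$. Both losses have $L''\ge1/5$ on $[-\frac34,\frac34]$. Thus $\kappa\ge1/8$ for every unbiased sign.

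By symmetry only six values of κ matter. They are $\kappa_u,\kappa_z$ for signals and groups outside the affected block, $\kappa_u',\kappa_z'$ for those inside it other than $l$, $\kappa_l$ for group $l$, and $\kappa_\xi$ for the planted signs. Put

$$A=\frac{\kappa_u}4+\frac{\tau^2r\kappa_z}J,\qquad A'=\frac{\kappa'_u}4+\frac{\tau^2r\kappa'_z}{J-1},\qquad\chi=a\zeta\kappa_l+\frac v4(1-\gamma^2)\kappa_\xi .$$

By (6), on the three kinds of features in the support of $w^\star$, the value of $-\nabla_jC(w^\star)$ is respectively

$$\mu\rho-\omega A,\qquad\mu\rho-\omega'A',\qquad(\nu+\gamma/2)\rho-\chi.\tag{7}$$

*Choosing the offsets.* Consider the map

$$(\mu,\nu,\omega')\mapsto\Big(\frac{\lambda+\omega A}\rho,\ \ \frac{\lambda+\chi}\rho-\frac\gamma2,\ \ \frac{\omega A}{A'}\Big).$$

It is continuous on $\mathcal B$, and by symmetry it does not depend on $(l,S)$. From (4), (5) and the bounds on κ,

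$$0\le\omega A\le\omega/4+\delta,\qquad0\le\chi\le\gamma/8,\qquad1/16\le A/A'\le8 .$$

Together with $\rho\in[\frac14,\frac54]$, $\delta\le\lambda/4$ and $\gamma\le\lambda/2$, these show that the map sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which we choose. All three quantities in (7) then equal λ.

*Properties (i) and (ii).* It remains to check the features outside the support. Every $z_{l'}$ has a coefficient in $[0,\zeta]$ in $Z$. So an auxiliary feature that is not planted satisfies

$$\nu\rho-a\zeta\le-\nabla_jC(w^\star)\le\nu\rho,\qquad\text{where }\ \nu\rho=\lambda+\chi-\rho\gamma/2\in[\lambda-5\gamma/8,\ \lambda].$$

Its value of $-\nabla_jC(w^\star)$ therefore lies in $[0,\lambda]$. For a core feature of group $l$, with $M'=r\omega'/(J-1)$,

$$-\nabla_jC(w^\star)=\mu\rho-\frac{\omega'\kappa'_u}4-\tau\zeta\kappa_l=\lambda-\tau\big(\zeta\kappa_l-\tau M'\kappa'_z\big).$$

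By (5), the subtracted term lies in $[\tau\zeta/16,\tau\zeta]=[\delta,16\delta]$. Since $16\delta\le\lambda$, this value lies in $[0,\lambda-\delta]$. The padding features have zero derivative. Thus $w^\star$ satisfies the optimality conditions of (1), and (i) and (ii) follow.

*Property (iii).* If $w$ does not use signal $g$, then $\langle w,x\rangle$ is independent of $u_g$. By (6),

$$\mathbb E\big[(\psi(\langle w,x\rangle)-\psi(Z))\,u_g\big]=-\mathbb E[\psi(Z)u_g]\ge\frac{\omega_g}{16}\ge\frac B{2^{12}k}.$$

The $u_g$ are orthonormal. If at least $k/2$ signals are unused, Lemma 6(a,b) and Bessel's inequality give

$$P(w)-P(w^\star)\ge\frac12\,\mathbb E\big(\psi(\langle w,x\rangle)-\psi(Z)\big)^2\ge\frac k4\cdot\frac{B^2}{2^{24}k^2}\ge2\epsilon .$$

This proves (iii). ∎

## Appendix B.

The two lemmas below are standard. We include proofs in order to fix the constants. Both use the following fact. If $f\ge0$ on $\mathbb R$ and $f''\le1$, then

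$$f'(a)^2\le2f(a),\tag{8}$$

because $0\le f(a-f'(a))\le f(a)-f'(a)^2/2$.

**Lemma 6** *Let $w^\star$ minimize (1), let $g^\star=\nabla C(w^\star)$, and let $D(w)=C(w)-C(w^\star)-\langle g^\star,w-w^\star\rangle$. For all $w$ and Δ:*

*(a) $P(w)-P(w^\star)=D(w)+\sum_j(\lambda|w_j|+g^\star_jw_j)$, and the $j$th summand is at least $\delta_j|w_j|\ge0$.*

*(b) $\|\nabla C(w)-g^\star\|_\infty^2\le\mathbb E\big(L'(\langle w,x\rangle,y)-L'(\langle w^\star,x\rangle,y)\big)^2\le2D(w)$, where the expectation is over a random training example.*

*(c) $D(w+\Delta)\le D(w)+\sqrt{2D(w)}\,\|\Delta\|_1+\frac12\|\Delta\|_1^2$.*

*In particular, all minimizers have the same gradient of $C$, and they vanish on features of positive slack.*

**Proof** The optimality conditions give $\|g^\star\|_\infty\le\lambda$ and $\langle g^\star,w^\star\rangle=-\lambda\|w^\star\|_1$, which imply (a). The first inequality in (b) is Cauchy–Schwarz with $|x_j|\le1$. For the second, let $a^\star=\langle w^\star,x\rangle$, apply (8) to

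$$f(a)=L(a,y)-L(a^\star,y)-L'(a^\star,y)(a-a^\star),$$

and average over the examples. Finally, $L''\le1$ and $|\langle\Delta,x\rangle|\le\|\Delta\|_1$ give

$$D(w+\Delta)\le D(w)+\langle\nabla C(w)-g^\star,\Delta\rangle+\tfrac12\|\Delta\|_1^2,$$

so (c) follows from (b). ∎

**Lemma 7** *Suppose that the training set is admissible and $B\sigma\le1/40$. For every $u\ge0$, the vector $\bar w$ of Algorithm 1 satisfies*

$$P(\bar w)-P(w^\star)\le(46+2u/\ln d)\,B\sigma$$

*with probability at least $1-e^{-u}$. Consequently, $\mathbb E\,P(\bar w)-P(w^\star)\le48B\sigma$.*

**Proof** For a distribution π on $\mathcal V$ with mean $w(\pi)$, let $\Phi(\pi)=C(w(\pi))+\lambda\sum_v\pi(v)\|v\|_1$. This function is convex and at least $P(w(\pi))$. Some $\pi^\star$ has $w(\pi^\star)=w^\star$ and $\Phi(\pi^\star)=P(w^\star)$. Put $\Delta_t=\Phi(\pi_t)-P(w^\star)$, and let $\mathbb E_t$ denote expectation given the first $t-1$ examples.

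The regret bound for exponential weights (see Beck and Teboulle, 2003) states that, for arbitrary real vectors $c_t$,

$$\sum_t\langle c_t,\pi_t-\pi^\star\rangle\le\frac{\ln|\mathcal V|}\eta+\frac\eta2\sum_t\|c_t\|_\infty^2 .$$

Here $\ln|\mathcal V|\le2\ln d$ and $\|c_t\|_\infty^2\le2B^2(\alpha_t^2+1)$. Let $Y_t=\eta B^2\alpha_t^2-\alpha_t\langle x_t,w_t-w^\star\rangle$. Since $\mathbb E_tc_t=\nabla\Phi(\pi_t)$, convexity gives

$$\sum_t\Delta_t\le\frac{2\ln d}\eta+n\eta B^2+\eta B^2\sum_t\mathbb E_t\alpha_t^2+\sum_t(Y_t-\mathbb E_tY_t).$$

We have $|\alpha_t|\le2B$ and $\eta B^2=B\sigma\le1/40$. Hence $|Y_t|\le3B|\alpha_t|$ and $\eta|Y_t|\le1$. The inequality $e^z\le1+z+z^2$, valid for $z\le1$, yields

$$\mathbb E_t\,e^{\eta(Y_t-\mathbb E_tY_t)}\le\exp\big(9\eta^2B^2\,\mathbb E_t\alpha_t^2\big).$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-u}$,

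$$\sum_t(Y_t-\mathbb E_tY_t)\le\frac u\eta+9\eta B^2\sum_t\mathbb E_t\alpha_t^2 .$$

By (8) and $P(w^\star)\le P(0)\le1$, we have $\mathbb E_t\alpha_t^2\le2C(w_t)\le2(1+\Delta_t)$. Combining these bounds,

$$\sum_t\Delta_t\le\frac{2\ln d+u}\eta+21n\eta B^2+\frac12\sum_t\Delta_t .$$

Now use $1/(\eta n)=B\sigma/\ln d$ and $P(\bar w)-P(w^\star)\le\frac1n\sum_t\Delta_t$. Integrating the tail gives the bound in expectation. ∎
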